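\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A fast FFT-based transform for orthogonal polynomials with slowly varying recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\bO(N\log N)$ algorithm is given for a class of discrete orthogonal polynomial transforms and their inverses. It has error $N^{-\nu}$ for any fixed $\nu$, works with $\bO(\log N)$-bit numbers, and needs no precomputation. It applies when the recurrence coefficients vary slowly, the band edges are piecewise monotone, and the gaps between the Gauss nodes and the last entries of the eigenvectors are at least a fixed power of $1/N$. We verify these conditions for the Jacobi, Laguerre, and Hermite polynomials, uniformly in the parameters $\alpha,\beta\ge-1/2$. At the same accuracy and word length, spherical harmonic transforms of degree $L$ then cost $\bO(L^2\log L)$ operations and Fourier transforms on $SO(3)$ cost $\bO(L^3\log L)$. The bounds are asymptotic, and the algorithm has not been implemented.

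\smallskip\noindent
\emph{Keywords:} discrete polynomial transform; Jacobi polynomials; spherical harmonics; fast Fourier transform.
\end{abstract}

\section{Introduction}

Let $p_{-1}=0$, $p_0=1$, and let $p_1,p_2,\ldots$ be the orthonormal polynomials generated by
\begin{equation}\label{eq:rec}
 xp_n(x)=a_np_{n-1}(x)+b_np_n(x)+a_{n+1}p_{n+1}(x),\qquad a_n>0.
\end{equation}
Let $J$ be the symmetric tridiagonal matrix with diagonal $b_0,\ldots,b_{N-1}$ and off-diagonal $a_1,\ldots,a_{N-1}$. Its eigenvalues $\lambda_0>\cdots>\lambda_{N-1}$ are the Gauss nodes. With $p(x)=(p_0(x),\ldots,p_{N-1}(x))^T$, the discrete polynomial transform and its inverse are
\[
 f=Qc,\qquad c=Q^Tf,\qquad Q_{kn}=\frac{p_n(\lambda_k)}{\|p(\lambda_k)\|}.
\]
For Chebyshev polynomials $Q$ is a discrete cosine transform. The FFT applies it in $\bO(N\log N)$ operations, and $\bO(\log N)$-bit arithmetic makes the error smaller than any fixed power of $1/N$. We show that the same holds for a large class of recurrences.

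Hale \& Townsend (2016) treated the Legendre case as a perturbation of the Chebyshev case. From asymptotic expansions, Taylor series, and the FFT they obtained an $\bO(N(\log N)^2/\log\log N)$ algorithm with essentially no precomputation. For spherical harmonics, however, one needs Jacobi polynomials whose parameters are as large as $N$. Their nodes are far from a Chebyshev grid, and their transform matrices are crossed by curves of turning points. What survives is a local resemblance: over a short range of degrees, \eqref{eq:rec} is close to a shifted and scaled Chebyshev recurrence. We make this the hypothesis.

\begin{definition}
The matrix $J$ is \emph{slowly varying}, with constants $\kappa\ge1$ and $C_0,C_1,\ldots$, if $\|J\|\le\kappa$, $a_n\ge N^{-\kappa}$, and there are smooth functions $a,b$ on $\Sigma=[N^{-1/2},1-N^{-1/2}]$ with the following properties.
\begin{itemize}
\item[(H1)] $a_n=a((n-\tfrac12)/N)$ and $b_n=b(n/N)$ whenever the arguments lie in $\Sigma$. With $\bar s=\min(s,1-s)$,
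\[
 a(s)\ge \bar s^{\,\kappa}/\kappa,\qquad |a^{(j)}(s)|+|b^{(j)}(s)|\le C_j\bar s^{\,-j}\quad(j\ge0).
\]
\item[(H2)] $\Sigma$ is a union of at most $\kappa$ intervals on which both \emph{band edges} $E_\pm=b\pm2a$ are monotone.
\end{itemize}
It is \emph{separated} if
\begin{itemize}
\item[(H3)] $\lambda_k-\lambda_{k+1}\ge N^{-\kappa}$ and $|Q_{k,N-1}|\ge N^{-\kappa}$ for all $k$.
\end{itemize}
\end{definition}

The functions $a$ and $b$ may depend on $N$. An \emph{operation} is an arithmetic operation, comparison, array access, or elementary function on floating-point numbers with $\bO(\log N)$ bits. Evaluating $a_n$, $b_n$, $a(s)$, or $b(s)$ to working accuracy also counts as one operation. All our counts include the entire set-up.

\begin{theorem}\label{thm:main}
Let $J$ be slowly varying and separated, and fix $\nu>0$. Each of the following can be computed in $\bO(N\log N)$ operations:
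\begin{itemize}
\item[(a)] all the nodes $\lambda_k$, to within $N^{-\nu}$;
\item[(b)] $Qc$ and $Q^Tc$, to within $N^{-\nu}\|c\|$;
\item[(c)] $Uc$ and $U^Tc$, to within $N^{-\nu}\|c\|$, where $U_{kn}=\mu_kp_n(x_k)$ for any given $x_0,\ldots,x_{N-1}\in[-\kappa,\kappa]$ and scalings with $|\mu_k|\,\|p(x_k)\|\le1$.
\end{itemize}
The constants in the operation count and word length depend only on $\nu$, $\kappa$, and the $C_j$.
\end{theorem}

\begin{theorem}\label{thm:classical}
Conclusion (b) holds for the Jacobi polynomials with $\alpha,\beta\ge-1/2$, the Laguerre polynomials with $\alpha\ge-1/2$, and the Hermite polynomials. Conclusion (c) holds for Jacobi polynomials with $-1/2\le\alpha,\beta\le2N$ and any nodes in $[-1,1]$. The constants depend only on $\nu$.
\end{theorem}

Corollary~\ref{cor:sphere} gives the consequences for the sphere and for $SO(3)$.

For Legendre polynomials, the order $N\log N$ at this accuracy already follows from Alpert \& Rokhlin (1991) and Dutt \& Rokhlin (1993). For large parameters and general recurrences, the existing approaches are of three kinds.

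Exact algorithms for general recurrences cost $\bO(N\log^2N)$ (Driscoll et al., 1997; Potts et al., 1998) and can be unstable. Bostan et al.\ (2008) convert between classical bases in $\bO(N\log N)$ exact operations, but they pass through the exponentially ill-conditioned monomial basis.

Divide-and-conquer with the fast multipole method (Gu \& Eisenstat, 1995; Tygert, 2010) costs $\bO(N\log N\log(1/\varepsilon))$ at accuracy $\varepsilon$, for any recurrence. The corresponding bound on the sphere is $\bO(L^2\log L\log(1/\varepsilon))$ (Rokhlin \& Tygert, 2006).

Butterfly schemes (O'Neil et al., 2010) give $\bO(L^2\log^2L)$ on the sphere after an $\bO(L^3\log L)$ precomputation (Slevinsky, 2019), or a conjectured $\bO(L^2\log^3L)$ in total (Bremer et al., 2021).

To our knowledge, ours is the first algorithm for large parameters that matches the FFT in operation count, polynomial accuracy, and word length at once. At $\varepsilon=N^{-\nu}$ it saves a factor of $\log N$ over divide-and-conquer. At fixed $\varepsilon$ the two orders agree. We claim no lower bound. Indeed, a bound of $o(N\log N)$ for the discrete Fourier transform has been announced for exact arithmetic with unrestricted coefficients (OpenAI, 2026).

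Several of our ingredients are known. We use the discrete WKB method (Braun, 1993), tables of phase functions as in Bremer \& Yang (2020), and the low-rank merging of divide-and-conquer eigensolvers. Localizing an oscillatory operator in position and frequency goes back to C\'ordoba \& Fefferman (1978), and Mohlenkamp (1999) used it for spherical harmonics. Linearizing a phase to reach a nonuniform FFT appears in Cand\`es et al.\ (2007). The logarithm is saved by two further observations. Away from the turning points, three passes of FFTs of total length $\bO(N)$ suffice. Near the turning points there are so few eigenvalues that an $\bO(N^{1+\eta})$ method, which uses no asymptotics, becomes affordable.

Section~\ref{sec:fourier} collects two tools for Fourier sums. Section~\ref{sec:res} uses them to evaluate the resolvent of $J$. The transform and its inverse follow in Sections~\ref{sec:fwd} and~\ref{sec:inv}, and Section~\ref{sec:classical} treats the classical families.

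Norms are Euclidean, $e_j$ is a coordinate vector, and $\Log$ is the principal logarithm. For an interval $X$, its centre is $x_X$, and $tX$ is the concentric interval $t$ times as long. We assume that $\|c\|\le1$ and that $N$ is large. An error is \emph{negligible} if it can be made $\bO(N^{-r})$, for any prescribed $r$, by enlarging the constants in the algorithm. The algorithm has a bounded number of stages, each approximating a map that magnifies errors by $N^{\bO(1)}$, so negligible errors remain negligible. A function is \emph{tabulated} if it is stored so that any value can be found, with negligible error, in $\bO(1)$ operations.

\section{Nonuniform Fourier sums}\label{sec:fourier}

In this section all sizes, points, frequencies, and coefficients are bounded by $N^{\bO(1)}$. A \emph{source} is a point carrying a coefficient.

\subsection{The nonuniform FFT}

The first lemma is due to Dutt \& Rokhlin (1993). We recall the proof to exhibit the word length.

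\begin{lemma}\label{lem:nufft}
Let $t_1,\ldots,t_m$ and $\xi_1,\ldots,\xi_{m'}$ lie in intervals of lengths $\ell$ and $B$. The sums $\sum_jc_je^{i\xi_kt_j}$ can be computed with negligible error in $\bO((m+m'+B\ell+\log N)\log N)$ operations.
\end{lemma}

\begin{proof}
After translating and scaling, $|\xi_k|\le1$ and $|t_j|\le B\ell$. For $|\xi|\le1$, real $t$, and $P\ge1$, Poisson summation gives
\[
 e^{i\xi t}=\frac{e^{P\xi^2}}{\sqrt{4\pi P}}\sum_{l\in\mathbb Z,\ |l-t|\le3P}e^{-(l-t)^2/(4P)}e^{i\xi l}+\bO(e^{-P}).
\]
Take $P$ to be a large multiple of $\log N$. The identity moves the sources to integers $l$ with $|l|\le B\ell+3P$. Let $K$ be the least power of two above $2\pi(B\ell+3P)$. Apply the identity again, with parameter $2P$, frequency $2\pi l/K$, and point $K\xi_k/(2\pi)$. What remains is one FFT of length $K$. All multipliers are $N^{\bO(1)}$.
\end{proof}

\subsection{Splitting a sum into frequency bands}

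A function confined to a narrow frequency band needs few sources. The next lemma finds them for many bands at once.

\begin{lemma}\label{lem:band}
Let $t_1,\ldots,t_m$ lie in an interval $T$ of length $\ell$, and let $0<\rho\le\ell$. Let $(\xi_r,B_r)$ be pairs with $|\xi_r|\le B$, $\sum_rB_r\le B$, and $B_r\rho\ge N^{1/5}$. In $\bO((m+B\ell)\log N)$ operations one can compute, for every $r$, a set of $\bO(B_r\ell)$ sources $(t,c^{(r)}_t)$ within distance $\rho$ of $T$ such that
\[
 \sum_jc_jf(t_j)-\sum_tc_t^{(r)}f(t)
\]
is negligible for every $f=ge^{i\psi}$, with $\psi$ real, that satisfies
\begin{equation}\label{eq:band}
\begin{gathered}
 |\psi'-\xi_r|\le B_r,\qquad \psi^{(j)}=\bO(B_r\rho^{1-j})\quad(j\ge2),\\
 g^{(j)}=\bO(N\rho^{-j})\quad(j\ge0)
\end{gathered}
\end{equation}
within distance $\rho$ of $T$.
\end{lemma}

\begin{proof}
Let $\chi$ equal $1$ on $T$, vanish at distance $\rho$ from it, and satisfy $\chi^{(j)}=\bO(\rho^{-j})$. Expand $\chi f=\sum_\xi\hat f(\xi)e^{i\xi t}$ with period $4\ell$. If $|\xi-\xi_r|\ge2B_r$, then $|\psi'-\xi|\ge|\xi-\xi_r|/2$, and each integration by parts in $\hat f(\xi)$ gains a factor $\bO(1/(\rho|\xi-\xi_r|))$. The sum of $|\hat f(\xi)|$ over these frequencies is therefore negligible.

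Let $\Omega_r$ be a set of $K_r=\bO(B_r\ell)$ consecutive frequencies containing all the others, with $K_r$ a power of two. For $\xi\in\Omega_r$, the $K_r$-point trapezoidal rule gives $\hat f(\xi)$ with negligible error. On the nodes of this rule we may thus take
\[
 c_t^{(r)}=\frac{\chi(t)}{K_r}\sum_{\xi\in\Omega_r}e^{-i\xi t}\sum_jc_je^{i\xi t_j}.
\]
One use of Lemma~\ref{lem:nufft} gives the inner sums for all $r$. Each outer sum is an FFT of length $K_r$.
\end{proof}

\section{The resolvent of the Jacobi matrix}\label{sec:res}

Fix $\gamma=N^{-g}$, where $g\ge2$ is a constant, and write $z=x+i\gamma$. Every resolvent below then has norm at most $1/\gamma$. Define
\[
 \Lambda(x)=\sum_k\Log(z-\lambda_k),\qquad u(x)=e_{N-1}^T(z-J)^{-1}c.
\]
This section proves the following, without using (H3).

\begin{proposition}\label{prop:res}
If $J$ is slowly varying, then $\bO(N\log N)$ operations suffice to tabulate $\Lambda$ on $[-\kappa,\kappa]$ and to compute $u$, with negligible error, at any $N$ points of this interval.
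\end{proposition}

\subsection{Boundary data and merging}

For an index interval $I=\{l,\ldots,r\}$, let $J_I$ be the principal submatrix and put $G_I=(z-J_I)^{-1}$. The \emph{data} of $I$ at $x$ are
\[
 \Lambda_I=\log\det(z-J_I),\qquad (G_I)_{ij},\qquad (G_Ic_I)_i\qquad(i,j\in\{l,r\}).
\]
The logarithm is defined on the convex set of complex symmetric matrices with positive definite imaginary part. It is the continuous branch that equals the sum of principal logarithms on diagonal matrices. The pivots of such a matrix lie in the upper half-plane, so this branch is also the sum of their principal logarithms. The data of $\{0,\ldots,N-1\}$ contain $\Lambda$ and $u$.

Gaussian elimination gives the data at one point in $\bO(|I|)$ operations. The pivots lie between $\gamma$ and $\bO(1/\gamma)$ in modulus, so the backward error is $N^{\bO(1)}$ times the unit roundoff. We call this the \emph{direct method}.

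\begin{lemma}\label{lem:merge}
The data of a union of $K$ consecutive intervals can be computed from their data in $\bO(K^4)$ operations. Errors are magnified by $N^{\bO(1)}$.
\end{lemma}

\begin{proof}
Write $J_I=J_0+V$, where $J_0$ is block diagonal and $V$ holds the couplings between the intervals. Put $G_0=(z-J_0)^{-1}$. Let a subscript $\partial$ denote restriction to the endpoints of the intervals, where $V$ is supported. The identity $G_I=G_0+G_0VG_I$ gives, for any vector $y$,
\[
 (1-G_{0,\partial}V_\partial)(G_Iy)_\partial=(G_0y)_\partial,\qquad
 (1-G_{0,\partial}V_\partial)^{-1}=1+G_{I,\partial}V_\partial.
\]
This system has order at most $2K$ and condition number $N^{\bO(1)}$. Invert it by QR and take $y=e_l,e_r,c_I$.

For the logarithm, attach the intervals one at a time. Joining two intervals by a coupling $a_n$ adds $\Log(1-a_n^2g_1g_2)$ to the sum of their logarithms, where $g_1,g_2$ are the adjacent diagonal entries of their resolvents. To check the branch, replace $a_n$ by $ta_n$ for $0\le t\le1$, and call the resolvent $G^t$. Then
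\[
 (1-t^2a_n^2g_1g_2)^{-1}=1+ta_nG^t_{n-1,n}=\bO(1/\gamma).
\]
So the segment from $1$ to $1-a_n^2g_1g_2$ stays a constant multiple of $\gamma$ away from zero. The principal logarithm is therefore correct and well conditioned. We find each $g_1$ from its own linear system, so that errors do not compound.
\end{proof}

\subsection{Partitioning the problem}

Put $w=N^{-1/100}$ and $\sigma=w^{1/(2\kappa)}$. The first and last $\lceil\sigma N\rceil$ indices form the two \emph{end blocks}. Divide the other indices into \emph{cells} of between $N^{3/5}$ and $2N^{3/5}$ indices, and identify $n$ with $s=n/N$. Within distance $w^2$ of any cell, (H1) gives
\begin{equation}\label{eq:ab}
 1/a=\bO(w^{-1/2}),\qquad |a^{(j)}|+|b^{(j)}|=\bO(w^{-j/2}).
\end{equation}
Cover $[-\kappa,\kappa]$ by $\bO(1/w)$ adjacent \emph{windows} $W$ of length $w$. For a given $W$, a cell with first point $s_0$ is
\begin{itemize}
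\item \emph{turning} if $|x_W-E_\pm(s_0)|<4w$ for one of the signs;
\item otherwise \emph{oscillatory} if $E_-(s_0)<x_W<E_+(s_0)$;
\item otherwise \emph{evanescent}.
\end{itemize}
A \emph{block} is a maximal run of cells of one type. By (H2), each window has $\bO(1)$ blocks. Each cell is turning for $\bO(1)$ windows. If $s$ is within $w^2$ of an oscillatory or evanescent block, then \eqref{eq:ab} gives
\begin{equation}\label{eq:margin}
 |x-E_\pm(s)|\ge w\qquad\text{for }|x-x_W|\le2w.
\end{equation}
By Lemma~\ref{lem:merge}, it is enough to find the data of each block of $W$ at points $x\in W$.

\subsection{Turning blocks and end blocks}

The next lemma does not use the smoothness of the coefficients.

\begin{lemma}\label{lem:crude}
Fix $\eta>0$ and let $W$ be any interval with $w\le|W|\le2\kappa$. Let $I$ be a union of $R$ consecutive index intervals, called pieces. Suppose that the matrix of each piece has at most one eigenvalue in $3W$, and that its data can be evaluated at any point of $2W$ in $\bO(\log N)$ operations. Then the data of $I$ can be tabulated on $W$ in $\bO(RN^\eta)$ operations.
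\end{lemma}

\begin{proof}
Let $K$ be a power of two comparable to $N^{\eta/5}$. Grouping $K$ intervals at a time gives a tree with $H=\bO(1)$ levels above the pieces. We approximate the data of each interval $I'$ of level $j$ on $W_j=(2-j/H)W$. Given the approximations for its children, Lemma~\ref{lem:merge} evaluates these data at any point of $W_{j-1}$ in $\bO(K^4\log N)$ operations.

Suppose that $I'$ contains $R'$ pieces. Each coupling has rank two, with one eigenvalue of each sign, so $J_{I'}$ has at most $3R'$ eigenvalues in $3W$. The function
\[
 \Theta(x)=\Im\Lambda_{I'}(x)=\sum_{\lambda\in\operatorname{spec}J_{I'}}\arg(x+i\gamma-\lambda)
\]
is decreasing. Across $2W$ it falls by at most $3\pi R'+2N\gamma/|W|=\bO(R')$.

Divide $W_j$ into $4H$ equal intervals. Bisect an interval $X$, recursively, if $|X|>\gamma$ and the computed fall of $\Theta$ across $3X\subset W_{j-1}$ exceeds $1/2$. There are $\bO(\log N)$ generations, and the intervals $3X$ of one generation have bounded overlap. Hence $\bO(R'\log N)$ intervals result.

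If $|X|>\gamma$, an eigenvalue in $3X$ causes a fall of at least $\arctan(3/2)>0.9$. So each final interval either has $|X|\le\gamma$ or has no eigenvalue in $3X$. In both cases the data are analytic, and bounded by $N^{\bO(1)}$, in the complex disc $|x-x_X|\le\frac34|X|$. Chebyshev interpolation on $X$ with degree $\bO(\log N)$ then has negligible error. The cost over all levels is $\bO(RK^4\log^3N)$.

At the root, cut each final interval into $K$ equal parts. By the same analyticity, interpolants of bounded degree suffice on these. A $K$-ary search tree of bounded depth locates the part containing a given $x$. It has $\bO(RK\log N)$ entries.
\end{proof}

We take $\eta=1/(1600\kappa)$. For an end block, the pieces are single indices and $W=[-\kappa,\kappa]$. The cost is $\bO(\sigma N^{1+\eta})=o(N)$.

For a turning block, use pieces of $\lceil w^{-1/8}\rceil$ indices, the last possibly shorter. By \eqref{eq:ab}, the matrix of a piece of order $m$ is within $o(w)$ of a Toeplitz matrix with eigenvalues
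\[
 b(s)+2a(s)\cos\frac{j\pi}{m+1},\qquad 1\le j\le m.
\]
These lie at least a constant multiple of $w^{3/4}$ from both band edges, whereas $x_W$ is within $5w$ of an edge. So the piece has no eigenvalue within $10w$ of $x_W$. Its data on $2W$ are therefore given by interpolation in $\bO(\log N)$ points, at which we use the direct method.

The turning blocks of all windows have total length $\bO(N)$, so this costs $\bO(N\log N)$. They contain $\bO(Nw^{1/8})$ pieces, so Lemma~\ref{lem:crude} adds $o(N)$.

\subsection{Evanescent blocks}

By \eqref{eq:margin}, $z-J_I$ is diagonally dominant with margin at least $w/2$, also for complex $x$ with $|x-x_W|\le w$. A Neumann series shows that its inverse, and the inverse of each of its sections, has entries
\[
 \bO\bigl(w^{-1}(1-c_1w)^{|i-j|}\bigr)
\]
for a constant $c_1>0$. Put $m=\lceil w^{-2}\rceil$. Up to negligible error, all the data except $\Lambda_I$ depend only on the first and last $m$ indices, and the direct method gives them.

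It remains to sum $\Log d_n$ over the pivots $d_n$. We compute the first $m$ directly. For the others, $1/d_n$ is negligibly close to the last diagonal entry of the resolvent of the section of order $m$ ending at $n$. Sliding this section to real positions $s$ defines a function $d(s)$. By \eqref{eq:ab} and the resolvent bound $\bO(1/w)$,
\[
 \partial_s^j(1/d)=\bO(w^{-1-3j/2}),\qquad d=\bO(1),
\]
and so $\partial_s^j\Log d=\bO(w^{-3j})$ for $j\ge1$. Interpolants of bounded degree on intervals of length $N^{-1/10}$ thus have negligible error. Each can be summed over $n$ in closed form.

One value of the data therefore costs $\bO(N^{1/10}m)$. By analyticity in $x$, we can tabulate them with bounded degree on $\bO(N^{1/10})$ parts of $W$. The cost for all windows is $\bO(N^{1/5}w^{-3})=o(N)$.

\subsection{Oscillatory blocks}

Let $I=\{l,\ldots,r\}$ be an oscillatory block of $W$. For $x\in2W$ and $s$ within $w^2$ of the block, define $\theta\in(0,\pi)$, $q$, and $\phi$ by
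\[
 x=b(s)+2a(s)\cos\theta,\qquad q=a\sin\theta,\qquad \phi(s,x)=\int_{l/N}^s\theta(s',x)\,ds'.
\]
Let $\cS$ be the class of functions whose partial derivatives of each order $j\ge0$ are $\bO(w^{-2j})$. Since $4q^2=(E_+-x)(x-E_-)$, the bounds \eqref{eq:ab} and \eqref{eq:margin} give
\begin{equation}\label{eq:q}
 q\ge w/2,\qquad \partial^jq^t=\bO(q^tw^{-2j})\quad\text{for fixed real }t.
\end{equation}
Also $\theta_x=-1/(2q)$ and $\theta_s=(b'+2a'\cos\theta)/(2q)$. Induction on the order of the derivative shows that $\theta,q,\phi\in\cS$.

\begin{lemma}\label{lem:wkb}
There are amplitudes $A^\pm\in w^{-1}\cS$, defined within $w^2/2$ of the block, with $A^\pm=q^{-1/2}(1+\bO(w^{-6}/N))$, such that
\[
 v_n^\pm(x)=A^\pm(n/N,x)\,e^{\pm iN\phi(n/N,x)}
\]
satisfy \eqref{eq:rec} at $z$ with negligible residual for $n\in I$. The functions $\phi$, $\phi_x$, and $A^\pm$ can be tabulated in $\bO(N^{1/5})$ operations.
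\end{lemma}

\begin{proof}
We treat the plus sign and put $h=1/N$. The residual of $Ae^{iN\phi}$, divided by $e^{iN\phi}$, is $\mathcal EA=\Psi(h)+(b-z)A$, where
\[
 \Psi(t)=\sum_\pm a(s\pm t/2)A(s\pm t)\exp\Bigl(\pm i\int_0^1\theta(s\pm t y)\,dy\Bigr).
\]
We have $\Psi(0)=(x-b)A$ and $\Psi'(0)=\mathcal TA:=2iq^{1/2}(q^{1/2}A)_s$. By Taylor's formula and $\gamma\le h^2$,
\[
 \mathcal E=h\mathcal T+h^2\mathcal R,
\]
where $\mathcal R$ maps $\cS$ to $w^{-4}\cS$ and shortens the domain by $h$ at each end. The right inverse $\mathcal T^{-1}f=(2i)^{-1}q^{-1/2}\int_{l/N}^sq^{-1/2}f$ maps $\cS$ to $w^{-1}\cS$. Set
\[
 A_0=q^{-1/2},\qquad A_{j+1}=A_j-h^{-1}\mathcal T^{-1}\mathcal EA_j.
\]
Then $\mathcal EA_0\in h^2w^{-5}\cS$ and $\mathcal EA_{j+1}=-h\mathcal R\mathcal T^{-1}\mathcal EA_j$. Each step gains a factor $hw^{-5}$, so a bounded number of steps suffices, and $A_j-A_0\in hw^{-6}\cS$.

A function in $N^{\bO(1)}\cS$ is negligibly close to its interpolants of bounded degree on a mesh of width $N^{-1/10}$. The iteration is carried out by evaluating and integrating such interpolants a bounded number of times.
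\end{proof}

\begin{lemma}\label{lem:data}
The data of $I$ at $x\in W$ can be computed in $\bO(1)$ operations from these tables, the partial sums of $\log a_n$, and the two sums
\begin{equation}\label{eq:F}
 F_I^\pm(x)=\sum_{n\in I}c_nv_n^\pm(x).
\end{equation}
The sums \eqref{eq:F} are needed only for the data that involve $c$.
\end{lemma}

\begin{proof}
Let $y_n=v_n^+v_{l-1}^--v_n^-v_{l-1}^+$. Then $y_{l-1}=0$ and $a_ly_l=2i+o(1)$. Up to negligible error, $(z-J_I)y=a_{r+1}y_{r+1}e_r$. Since $\|(z-J_I)y\|\ge\gamma|y_l|$, the factor $a_{r+1}y_{r+1}$ is at least a constant multiple of $\gamma$ in modulus. Dividing by it expresses $G_Ie_r$ as a combination of $v^+$ and $v^-$. The same holds for $G_Ie_l$. As $G_I$ is symmetric, this gives all the data except $\Lambda_I$.

Put $d_n=a_{n+1}v^+_{n+1}/v^+_n$ and $\zeta=a_l^2/d_{l-1}$. Then $d_n=ae^{i\theta}(1+\bO(w^{-6}/N))$, so $\Im d_n>0$ and $\Im\zeta<0$. The recurrence shows that $d_l,\ldots,d_r$ are the pivots of a negligible perturbation of $z-J_I-\zeta e_le_l^T$. Hence, up to negligible error,
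\[
 \Lambda_I=\sum_{n\in I}\Log d_n-\Log\bigl(1-\zeta(G_I)_{ll}\bigr).
\]
The last logarithm is justified as in Lemma~\ref{lem:merge}, because $z-J_I-t\zeta e_le_l^T$ has imaginary part at least $\gamma$ for $0\le t\le1$. The sum telescopes to $\sum_{n\in I}\log a_{n+1}$ plus the increment of $iN\phi+\Log A^+$ from $l/N$ to $(r+1)/N$.
\end{proof}

\subsection{Computing the oscillatory sums}

\begin{lemma}\label{lem:osc}
Given $N$ nodes in $[-\kappa,\kappa]$, the sums \eqref{eq:F}, for every node and every oscillatory block of its window, can be computed with negligible error in $\bO(N\log N)$ operations.
\end{lemma}

\begin{proof}
We again treat the plus sign. Divide each window into intervals $X$ with $|X|\asymp N^{-1/3}$, and each $X$ into intervals $Y$ with $|Y|\asymp N^{-3/5}$. Since $\phi\in\cS$, for any $x_*\in W$ we have
\begin{equation}\label{eq:lin}
 \phi(s,x)=\phi(s,x_*)+(x-x_*)\phi_x(s,x_*)+(x-x_*)^2R(s,x),\quad R\in w^{-4}\cS.
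\end{equation}

\emph{First pass.} Fix a cell, with first point $s_0$ and length $\ell\asymp N^{-2/5}$ in $s$. For each $X$ in a window for which the cell is oscillatory, put
\[
 \xi_X=N\theta(s_0,x_X),\qquad B_X=N|X|/q(s_0,x_X).
\]
By \eqref{eq:q}, $q$ varies by a factor $1+o(1)$ for $x\in X$ and $s$ within $\ell$ of the cell. Now $|\theta_x|=1/(2q)$, and $\theta$ is monotone in $x$ with values in $(0,\pi)$. Therefore
\begin{equation}\label{eq:area}
 \sum_XB_X=\bO(N).
\end{equation}
This is what keeps negative powers of $w$ out of the cost.

For $x\in X$, the function $A^+e^{iN\phi}$ of $s$ satisfies \eqref{eq:band} with $\rho=\ell$. Indeed, varying $x$ changes $N\theta$ by at most $(\frac14+o(1))B_X$. Varying $s$ changes it by $\bO(N\ell w^{-2})=o(B_X)$. The higher derivatives of $N\phi$ are $\bO(Nw^{2-2j})=\bO(B_X\ell^{1-j})$. Also $B_X\ell\ge N^{1/5}$.

Apply Lemma~\ref{lem:band} to every cell. By \eqref{eq:area}, this costs $\bO(N\log N)$ and produces $\bO(N)$ sources in all. For each pair $(X,I)$, the new sources from the cells of $I$ replace the original ones in \eqref{eq:F}, for all $x\in X$.

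\emph{Second pass.} Fix $(X,I)$ and absorb $e^{iN\phi(s,x_X)}$ into the coefficients. Change variable to
\[
 \tau=-\phi_x(s,x_X)=\int_{l/N}^s\frac{ds'}{2q(s',x_X)}.
\]
Since $\partial_\tau=2q\,\partial_s$, this preserves the class $\cS$. Let $\rho=w^3$, and enclose the sources in a shortest $\tau$-interval of length $\ell_{X,I}\ge\rho$. Its $\rho$-neighbourhood lies in the domain of Lemma~\ref{lem:wkb}. Each cell contributes $\bO(N^{-2/5}/q(s_0,x_X))$ to this length, so \eqref{eq:area} gives
\begin{equation}\label{eq:area2}
 \sum_{X,I}N|X|\,\ell_{X,I}=\bO(N).
\end{equation}
By \eqref{eq:lin}, the remaining phase is $\psi=-N(x-x_X)\tau+N(x-x_X)^2R$. The $j$th $\tau$-derivative of its last term is $\bO(N^{1/3}w^{-4-2j})$. This is $o(N^{2/5})$ for $j=1$ and $\bO(N^{2/5}\rho^{1-j})$ for $j\ge2$. So for $x\in Y\subset X$, condition \eqref{eq:band} holds with
\[
 \xi_Y=-N(x_Y-x_X),\qquad B_Y=N|Y|.
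\]
Lemma~\ref{lem:band} now gives $\bO(N|Y|\ell_{X,I})$ sources for each pair $(Y,I)$. Their positions $s$ are recovered by bisection. By \eqref{eq:area2}, the total cost is $\bO(N\log N)$.

\emph{Third pass.} Fix $(Y,I)$ and use \eqref{eq:lin} with $x_*=x_Y$. After absorbing a factor that depends only on $s$, the kernel is
\[
 e^{iN(x-x_Y)\phi_x(s,x_Y)}H(s,x),\qquad H(s,x)=A^+(s,x)\,e^{iN(x-x_Y)^2R(s,x)}.
\]
The $j$th derivative of $H$ with respect to $x/|Y|$ is
\[
 \bO\bigl(w^{-1}(N^{1/2}|Y|w^{-2})^j\bigr)=\bO(w^{-1}N^{-2j/25}).
\]
So $H$ is negligibly close to its interpolant in a bounded number of points of $Y$. This separates $s$ from $x$, and each term is a sum of the form in Lemma~\ref{lem:nufft}.

Since $q(s,x_Y)\asymp q(s,x_X)$, the numbers $N\phi_x(s,x_Y)$ lie in an interval of length $\bO(N\ell_{X,I})$. If $Y$ contains $m_Y$ nodes, the cost is $\bO((m_Y+N|Y|\ell_{X,I})\log N)$. Each node meets $\bO(1)$ blocks, so \eqref{eq:area2} bounds the total by $\bO(N\log N)$.
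\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
The data of the end, turning, and evanescent blocks are tabulated in $\bO(N\log N)$ operations. Lemmas~\ref{lem:wkb} and~\ref{lem:data} tabulate those data of the oscillatory blocks that do not involve $c$. Lemma~\ref{lem:osc} supplies the others at the given nodes. At each $x$ we merge $\bO(1)$ blocks by Lemma~\ref{lem:merge}.
\end{proof}

\section{The discrete transform}\label{sec:fwd}

We now prove Theorem~\ref{thm:main}, apart from the two transposes.

\subsection{The Gauss nodes}

If $x\le\lambda_k-N\gamma$ then $\Im\Lambda(x)\ge\pi(k+1)-1$. If $x\ge\lambda_k+N\gamma$ then $\Im\Lambda(x)\le\pi k+1$. Comparing $\Im\Lambda(x)$ with $\pi(k+\frac12)$ therefore tells us on which side of $x$ the node lies, unless it is within $N\gamma$ of $x$. Bisection finds each node to within $\bO(N\gamma)$ using $\bO(\log N)$ values from the table. This proves (a), and it does not use (H3).

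\subsection{Evaluation at the Gauss nodes}

The spectral decomposition of $J$ gives
\[
 u(x)=\sum_k\frac{Q_{k,N-1}(Qc)_k}{z-\lambda_k}.
\]
Use (a) to find $x_k$ with $|x_k-\lambda_k|\le\gamma^2$. By (H3),
\[
 i\gamma\,u(x_k)=Q_{k,N-1}(Qc)_k+\bO(\gamma N^\kappa).
\]
A first run with $c=e_{N-1}$ gives $Q_{k,N-1}^2$, and the sign of $Q_{k,N-1}$ is $(-1)^k$ by interlacing. Dividing by $Q_{k,N-1}$ loses only a fixed power of $N$. Taking $g$ large enough gives $Qc$ to within $N^{-\nu}$.

\subsection{Evaluation at arbitrary nodes}

The recurrence gives
\[
 (z-J)p(z)=\varpi(z)e_{N-1},\qquad \varpi(z)=\frac{\det(z-J)}{a_1\cdots a_{N-1}}.
\]
Hence $c^Tp(z)=\varpi(z)u(x)$ and $|\varpi(z)|=\bO(\|p(z)\|)$. The table of $\Lambda$ gives $\varpi(z)$ with negligible relative error.

It remains to compare $p(z)$ with $p(x)$. Let $\lambda_j$ be the Gauss node nearest to $x$, and write
\[
 Qp(z)=\frac{\varpi(z)}{z-\lambda_j}\,y(z),\qquad y_k(z)=Q_{k,N-1}\frac{z-\lambda_j}{z-\lambda_k}.
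\]
By (H3), moving from $x$ to $z$ changes the scalar factor by a relative amount $\bO(\gamma N^{\kappa+1})$ and changes $y$ by $\bO(\gamma N^\kappa)$. Also $\|y\|\ge|Q_{j,N-1}|\ge N^{-\kappa}$. Thus
\[
 \|p(z)-p(x)\|=\bO(\gamma N^{2\kappa+1})\,\|p(x)\|.
\]
For large $g$, the entry $(Uc)_k$ is therefore given to the required accuracy by $\mu_k\varpi(x_k+i\gamma)u(x_k)$. The multiplier $\mu_k\varpi(x_k+i\gamma)$ is $\bO(1)$.

\section{The inverse transform}\label{sec:inv}

Like Hale \& Townsend (2016), we invert by transposing. None of the partitions, tests, phases, or inverted matrices above depends on $c$. Once they are known, every remaining step is linear in $c$. It is an inner product with a resolvent column, a merge, an interpolation, a scaling, a Gaussian spreading step, or an FFT. There are boundedly many levels of such steps.

The algorithm thus constructs, in $\bO(N\log N)$ operations, an approximation
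\[
 Q\approx M_1M_2\cdots M_H,\qquad H=\bO(1),
\]
and likewise for $U$. Each factor is either a sparse matrix with $\bO(N\log N)$ nonzero entries, all of size $N^{\bO(1)}$, or a direct sum of discrete Fourier matrices and an identity, the former of total order $\bO(N)$. Our error bounds hold for all $\|c\|\le1$, so they are bounds in the operator norm.

It follows that $M_H^T\cdots M_1^T$ approximates the transpose equally well and costs the same to apply. Its rounding errors are again magnified by $N^{\bO(1)}$. This completes the proof of Theorem~\ref{thm:main}.

\section{Classical polynomials and the sphere}\label{sec:classical}

\subsection{Proof of Theorem~\ref{thm:classical}}

We use the standard recurrences, differential equations, and derivative formulas (Szeg\H{o}, 1975, Chapters 4 and 5). Replace $J$ by $(J-b_N)/a_N$, which leaves $Q$ unchanged. We verify the hypotheses with absolute constants.

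\emph{Slow variation.} For Jacobi polynomials we may assume that $\alpha\ge\beta$. With $t=2n+\alpha+\beta$,
\[
 a_n^2=\frac{4n(n+\alpha)(n+\beta)(n+\alpha+\beta)}{t^2(t^2-1)}\asymp\frac{n(n+\beta)}{(n+\alpha)^2},\qquad
 b_n=\frac{\beta^2-\alpha^2}{t(t+2)},
\]
with removable singularities cancelled. Regard $n$ as real. For $1\le n\le N$, the ratio $a_n/a_N$ lies between a constant multiple of $n/N$ and a constant. For $n\ge\sqrt N$, every linear factor is at least $n/2$, so
\[
 \partial_n^ja_n=\bO(a_nn^{-j}),\qquad \partial_n^jb_n=\bO((n+\alpha)^{-j})=\bO(a_nn^{-j})\quad(j\ge1).
\]
If $\alpha\le2N$, then $a_N\asymp1$ and $|b_n|\le1$, so the rescaling sends $[-1,1]$ into a fixed interval. If $\alpha>2N$, then $|b_n-b_N|=\bO(N/\alpha)=\bO(a_N)$ for $0\le n\le N$. This gives (H1) and the bounds on $\|J\|$ and $a_n$. The difference $b_n-b_N$ factors into linear terms, so it can be evaluated without cancellation.

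The same estimates are immediate for Laguerre polynomials, where $a_n^2=n(n+\alpha)$ and $b_n=2n+\alpha+1$, and for Hermite polynomials, where $a_n^2=n/2$ and $b_n=0$.

In all cases $a^2$ and $b$ are rational of bounded degree, and so is $E_+'E_-'=b'^2-4a'^2$. If this function is not identically zero, it has boundedly many zeros. Otherwise one edge is constant and the other has derivative $2b'$. Either way (H2) holds.

\emph{Gaps.} Work in the original variable and let $D=\lambda_0-\lambda_{N-1}\ge2a_{N-1}$. The differential equation gives Stieltjes' relation
\[
 \sum_{j\ne k}\frac1{\lambda_k-\lambda_j}=F(\lambda_k),
\]
where, in the three cases,
\[
 2F(x)=\frac{\alpha+1}{1-x}-\frac{\beta+1}{1+x},\qquad 2F(x)=1-\frac{\alpha+1}{x},\qquad 2F(x)=2x.
\]
The function $F$ is increasing and has a zero $x_*$ between the extreme nodes. Moreover
\[
 \sum_k(\lambda_k-x_*)F(\lambda_k)=N(N-1)/2,
\]
and every term is nonnegative. If $\lambda_0-x_*\ge D/2$, then $F(\lambda_0)\le N^2/D$, and
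\[
 \frac1{\lambda_m-\lambda_{m+1}}\le\sum_{k\le m<j}\frac1{\lambda_k-\lambda_j}=\sum_{k\le m}F(\lambda_k)\le\frac{N^3}{D}.
\]
Otherwise $x_*-\lambda_{N-1}\ge D/2$, and we sum over $k>m$ instead. So all gaps are at least $D/N^3$, and consequently $|F(\lambda_k)|\le N^4/D$.

\emph{Last entries.} The Christoffel--Darboux formula gives
\[
 Q_{k,N-1}^2=\frac{p_{N-1}(\lambda_k)}{a_Np_N'(\lambda_k)}.
\]
By the derivative formulas, this is proportional to $1-\lambda_k^2$, $\lambda_k$, or $1$, respectively. In the Jacobi case let $\delta=1-\lambda_0$. If $\delta<D$, then
\[
 \frac{2N^4}{D}\ge F(\lambda_0)-F(\lambda_{N-1})\ge\frac{(\alpha+1)D}{2\delta(\delta+D)}\ge\frac1{8\delta}.
\]
In either case, the numbers $1-\lambda_k$ differ by a factor of at most $1+D/\delta\le17N^4$. The same argument applies to $1+\lambda_k$, and to $\lambda_k$ in the Laguerre case. Since $\sum_kQ_{k,N-1}^2=1$, every term is at least $(289N^9)^{-1}$. This proves (H3), and Theorem~\ref{thm:classical} follows. \qed

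\subsection{The sphere and the rotation group}

Consider expansions of degree less than $L$. We sample the polar angle at the $L$ Gauss--Legendre nodes, and each azimuthal angle at $2^j$ equally spaced points, where $2L\le2^j<4L$.

\begin{corollary}\label{cor:sphere}
Fix $\nu>0$. With relative error $L^{-\nu}$, $\bO(\log L)$-bit numbers, and no precomputation:
\begin{itemize}
\item[(a)] the spherical harmonic transform of any integer spin, and its inverse, cost $\bO(L^2\log L)$ operations;
\item[(b)] the Fourier transform on $SO(3)$ and its inverse cost $\bO(L^3\log L)$ operations;
\item[(c)] rotating a spherical harmonic expansion costs $\bO(L^2\log L)$ operations.
\end{itemize}
\end{corollary}

\begin{proof}
We use standard formulas for the Wigner functions $d^l_{mm'}$ (Varshalovich et al., 1988, Chapter 4). Put $\alpha=|m-m'|$, $\beta=|m+m'|$, and $l_0=(\alpha+\beta)/2$. With the Jacobi polynomials $p_n$ for these parameters,
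\[
 \sqrt{l+\tfrac12}\,d^l_{mm'}(\vartheta)=\pm\sqrt{(l_0+\tfrac12)\tbinom{2l_0}{\alpha}}\,\sin^\alpha\!\tfrac\vartheta2\,\cos^\beta\!\tfrac\vartheta2\;p_{l-l_0}(\cos\vartheta).
\]
Since $|d^l_{mm'}|\le1$, the row indexed by $l_0\le l<l_0+L$ has norm at most $2L$. After padding with zeros, Theorem~\ref{thm:classical} with $N=L$ applies this matrix, or its transpose, in $\bO(L\log L)$ operations. There are $\bO(L)$ pairs $(m,m')$ in (a) and $\bO(L^2)$ in (b). The azimuthal sums are FFTs.

The quadrature is exact for the products that occur, so the inverses are the weighted adjoints. The Gauss--Legendre nodes, and the weights $2Q_{k0}^2$, come from Theorem~\ref{thm:main}.

For (c), Euler angles reduce the problem to applying $e^{-i\vartheta J}$ for each degree $l$. Here $J$ has order $2l+1$, $b_n=0$, $a_n=\frac12\sqrt{n(2l+1-n)}$, and eigenvalues $m=-l,\ldots,l$. On even and odd vectors it reduces to its leading sections of orders $l+1$ and $l$, with the last coupling of the former multiplied by $\sqrt2$. After division by $l$, both are slowly varying and have gaps $2/l$. The squares of the last entries of their unit eigenvectors are
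\begin{align*}
 d^l_{m0}(\tfrac\pi2)^2&=4^{-l}\binom{l+m}{(l+m)/2}\binom{l-m}{(l-m)/2}&&(l-m\text{ even}),\\
 2d^l_{m1}(\tfrac\pi2)^2&=\frac{2(l^2-m^2)}{l(l+1)}\,d^{l-1}_{m0}(\tfrac\pi2)^2&&(l-m\text{ odd}).
\end{align*}
Both are at least $(l+1)^{-4}$, so (H3) holds. For $l\ge\sqrt L$ we use Theorem~\ref{thm:main}(b) with exponent $2\nu+1$. Smaller degrees are treated by dense diagonalization, at a total cost of $\bO(L^2\log L)$.
\end{proof}

\section*{Conclusion}

For slowly varying, separated Jacobi matrices, the Gauss nodes, the discrete polynomial transform, and its inverse can all be computed to polynomial accuracy in $\bO(N\log N)$ operations on $\bO(\log N)$-bit numbers, set-up included. The class contains the Jacobi, Laguerre, and Hermite families uniformly for parameters at least $-1/2$. This gives transforms of the same order of cost as the FFT on the sphere and on $SO(3)$.

The exponents were chosen to make the proof short, and the resulting constants are far too large for practical use. We have not determined how they grow with $\nu$. We also do not know whether the same bound holds for arbitrary Jacobi matrices.

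\end{document}
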